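\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{enumitem}
\setlist{itemsep=1pt,topsep=3pt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$\par}

\title{A Short Proof of Asymptotic Normality for\\ Orthogonalized Synthetic Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Orthogonalized Synthetic Control Estimator of Fry (2025) is designed to be asymptotically normal, with fixed-smoothing $t$ and $F$ tests, when the control weights are constrained, high-dimensional, and partially identified. I derive both limit results from one three-term identity. The identity is applied to the sample moments and then to the finitely many weighted averages that make up the variance estimator. This removes the need to expand the GMM criterion or the estimated partial-sum process. The original proofs use four bounds that the printed assumptions do not imply. I state them and show by example that none can be omitted. For the instrumental variables application, a one-line convexity inequality replaces the estimation of the identified set and leads to a corrected version of the original result.
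\end{abstract}

\section{Introduction}

The synthetic control method of \cite{AG} and \cite{ADH} compares a treated unit with a weighted average of untreated ones. Inference is difficult because the weights lie on a simplex, are numerous, and need not be unique. \cite{Fry} selects one weight vector with a penalty and estimates the treatment effect from a linear combination of moments that is insensitive to the weights. The main theorem of that paper, Proposition 4.1, says that the resulting estimator is asymptotically normal. Its companion, Proposition 4.2, gives $t$ and $F$ limits when the variance is estimated with a fixed number $K$ of basis functions.

I give a short proof of both, based on two observations. First, the estimated linear combination $\hat\eta$ enters the moments linearly, so it can be left in place while only the weights are expanded. This gives an exact identity whose three terms are bounded by H\"older's inequality and Taylor's theorem. Second, the variance estimator is built from $K$ weighted averages of the moments, and these obey the same bounds as the moments themselves. The identity that handles the numerator of the $t$-statistic therefore also handles its denominator. The proof covers linear and nonlinear moments, both pairs of norms in \cite{Fry}, vector-valued effects, overidentification, and several blocks of time periods.

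One qualification is needed. Read literally, the two propositions are false, because their proofs use four bounds that are missing from the assumptions. I list these bounds as Assumption T, say where the original proofs use each one, and give a counterexample to the statement obtained by omitting it. With Assumption T, I obtain the original conclusions in full. I also treat the instrumental variables application, Corollary 4.1 of \cite{Fry}. It too fails as printed, and I prove it only under two extra conditions.

The tools are classical. Orthogonal scores go back to \cite{Neyman}, and the passage from orthogonality to normality through an adaptivity condition follows \cite{CHS}. Keeping an estimated multiplier in place and applying H\"older's inequality is the usual device for the debiased Lasso \citep{JM}, and \cite{Fry} uses it for one cross term. My consistency step is in the style of \cite{PP}, and the use of the first-order condition is as in \cite{NM}. The view of a series variance estimator as an average of $K$ outer products, and the resulting $F$ limit, come from \cite{Phillips} and \cite{Sun}. Comparing the norm of a constrained minimizer with that of a feasible target is standard for the residual method in inverse problems \citep{GHS}, and \cite{LSZ} use this comparison for synthetic controls. \cite{Bennett} combine penalization with debiasing for non-unique nuisance functions, and \cite{Fry26} uses orthogonalized scores for inference near a boundary. I know of no proof of the two propositions other than the original one.

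Section 2 sets up the estimator and states the adaptivity lemma. Section 3 gives the rate of the penalized weights, which is needed only for the application. Section 4 states the limit results, and section 5 compares the argument with the original. All proofs are in Appendix A and use no result of \cite{Fry}. Appendix B contains the counterexamples.

\section{Identification and Orthogonalization}

\subsection{Orthogonalized Moments}

Let $\theta=(\beta,\delta)\in B\times D_n\subseteq\mathbb R^p\times\mathbb R^J$, where $\beta$ is the parameter of interest. There are $Q$ moments. The $q$-th is an average over a block of $n_q$ time periods, numbered from one, and $n=\min_q n_q\to\infty$. Define the partial means
\[
S(u,\theta)=\Big(\frac1{n_q}\sum_{t\le un_q}g_{q,t}(\theta)\Big)_{q\le Q},\qquad u\in[0,1],
\]
and let $\hat g(\theta)=S(1,\theta)$ and $g(\theta)=E[\hat g(\theta)]$. The targets $\theta_0=(\beta_0,\delta_0)$ and $\eta_0\in\mathbb R^{m\times Q}$ are nonrandom and satisfy
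\begin{equation}\label{orth}
g(\theta_0)=0,\qquad \eta_0\,\partial_\delta g(\theta_0)=0 .
\end{equation}
These equations need not determine $(\delta_0,\eta_0)$. The integers $p,m,Q$ are fixed, while $J$, the moments, and the targets may change with $n$. Given any first-step estimates $(\hat\delta,\hat\eta)$ and a symmetric matrix $W_n$, the estimator $\tilde\beta$ minimizes
\[
\hat M(\beta)'W_n\hat M(\beta)\ \text{ over }B,\qquad\text{where }\hat M(\beta)=\hat\eta\,\hat g(\beta,\hat\delta).
\]

As the Taylor expansions in \cite{Fry} require, $D_n$ is convex and each $g_{q,t}$ is twice continuously differentiable. Matrix norms are entrywise, $\|\cdot\|$ is the Euclidean norm, and wpa1 means with probability approaching one. The triple $(\|\cdot\|_\cE,\|\cdot\|_\cD,r_J)$ is either $(\|\cdot\|_2,\|\cdot\|_2,\sqrt J)$ or, with $J\ge2$, $(\|\cdot\|_1,\|\cdot\|_\infty,\log J)$. Put
\[
d_n=\|\hat\delta-\delta_0\|_\cE+\|\hat\eta-\eta_0\|_\cE .
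\]
A random map $h:D_n\to\mathbb R^Q$ has \emph{curvature} $O_p(r_J)$ if, for some $\epsilon>0$, the eigenvalues of the Hessians of its components are $O_p(r_J)$ uniformly over $\|\delta-\delta_0\|_\cE\le\epsilon$.\footnote{\cite{Fry} writes the maximum eigenvalue and uses it to bound the absolute value of a quadratic form, so it has to be read as the largest in absolute value.} Numbered assumptions are those of \cite{Fry}, with the same numbers.

\head{Assumption 2.1}
\begin{enumerate}
\item $d_n=o_p(1/(r_J\log n))$.
\item $\|\partial_\delta g(\theta_0)\|_\cD=O(r_J)$ and $\|\partial_\delta\hat g(\theta_0)-\partial_\delta g(\theta_0)\|_\cD=O_p(r_J/\sqrt n)$.
\item $\hat g(\beta_0,\cdot)$ has curvature $O_p(r_J)$.
\item Either (a) $r_Jd_n^2=o_p(n^{-1/2})$, or (b) $\hat g$ is affine and $\|\hat\eta\,\partial_\delta\hat g\|_\cD=O_p(r_J\log n/\sqrt n)$.
\end{enumerate}

I refer to the two alternatives as cases (a) and (b). The following lemma is stated for an arbitrary map $h$ because it will be used $K+1$ times.

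\head{Lemma 2.1 (Adaptivity)} Let $\eta_0$ be bounded and let Assumption 2.1.1 hold. Let $h:D_n\to\mathbb R^Q$ be a random, twice continuously differentiable map with $\|h(\delta_0)\|=O_p(r_J/\sqrt n)$, and put $G=\partial_\delta h(\delta_0)$. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item $r_Jd_n^2=o_p(n^{-1/2})$, $\|\eta_0G\|_\cD=O_p(r_J/\sqrt n)$, $\|G\|_\cD=O_p(r_J)$, and $h$ has curvature $O_p(r_J)$; or
\item $h$ is affine and $\|\hat\eta G\|_\cD=O_p(r_J\log n/\sqrt n)$.
\end{enumerate}
Then $\hat\eta\,h(\hat\delta)=\eta_0\,h(\delta_0)+o_p(n^{-1/2})$.

\subsection{Instrumental Variables Example}

Unit $0$ is untreated for $T_0$ periods and then treated for $T_1$ periods, and $n=\min\{T_0,T_1\}$. The units in $\cJ=\{1,\dots,J\}$ are never treated, and $J\to\infty$.

\head{Condition 1 (Factor Model)} Untreated outcomes are $Y_{it}(0)=f_t\mu_i+\epsilon_{it}$, where $f_t$ is a random row vector, $\mu_0,\mu_1,\dots$ is a fixed sequence in $\mathbb R^R$, and $E[\epsilon_{it}]=0$. Treatment adds a nonrandom effect $\beta_t$ to the outcome of unit $0$.
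\medskip

The target $\beta_0$ is the average of the $\beta_t$. Here $B=\mathbb R$, $D_n$ is the unit simplex $\Delta^J$, $p=m=1$, and $W_n=1$. The first $Q-1$ moments are $Z_t(Y_{0t}-Y_{\cJ,t}\delta)$ in the pre-treatment block, where $Z_t$ is a column of instruments. The last is $Y_{0t}-\beta-Y_{\cJ,t}\delta$ in the post-treatment block. Let $\mu_\cJ=(\mu_1,\dots,\mu_J)$, $\mu=(\mu_0,\mu_\cJ)$, and
\[
A=\frac1{T_0}\sum_{\rm pre}E[Z_tf_t],\qquad
F=\begin{pmatrix}A\\ T_1^{-1}\sum_{\rm post}E[f_t]\end{pmatrix},\qquad H=\{\eta\in\mathbb R^{1\times Q}:\eta_Q=1\}.
\]
The targets $\delta_0$ and $\eta_0$ are the points of smallest Euclidean norm in
\[
D_0=\{\delta\in\Delta^J:\mu_\cJ\delta=\mu_0\}\qquad\text{and}\qquad H_0=\{\eta\in H:\eta F\mu_\cJ=0\}.
\]

\section{Penalized Estimation of the Weights}

In the example, $\hat\delta$ minimizes $\|\delta\|$ over $\Delta^J$ subject to the first $Q-1$ sample moments being at most $\lambda_\delta$ in absolute value. Similarly, $\hat\eta$ minimizes $\|\eta\|$ over $H$ subject to $\|\eta\,\partial_\delta\hat g\|_\infty\le\lambda_\eta$. Write $\lambda=\max\{\lambda_\delta,\lambda_\eta\}$ and $\rho_n=\log J/\sqrt n$, and let $s$ be the number of nonzero entries of $\delta_0$. Let $X(u)=(X_0(u),X_\cJ(u))$ be the $Q\times(J+1)$ matrix with columns
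\[
X_i(u)=\begin{pmatrix}T_0^{-1}\sum_{{\rm pre},\,t\le uT_0}Z_tY_{it}(0)\\[2pt] T_1^{-1}\sum_{{\rm post},\,t\le uT_1}Y_{it}(0)\end{pmatrix}.
\]
I need only the following consequences of Condition 2 of \cite{Fry}.

\head{Condition 2} $E[Z_t\epsilon_{it}]=0$ and $\|X(1)-F\mu\|_\infty=O_p(\rho_n)$. The loadings and $F$ are bounded, $A'A$ converges to a positive definite matrix, and $D_0$ is non-empty for large $J$.

\head{Condition E1 (Error Bound)} There is a constant $C$ such that $\dist(\delta,D_0)\le C\|\mu_0-\mu_\cJ\delta\|$ for all $\delta\in\Delta^J$ and all large $J$.
\medskip

Condition E1 is the first of my two extra conditions. \cite{Fry} deduces such a bound from Condition 2, but that deduction overlooks the non-negativity constraints; see Example 6 in Appendix B.\footnote{Condition E1 holds if the convex hull of finitely many control loadings contains a ball of radius $c$ around $\mu_0$. Given $\delta$ with $v=\mu_\cJ\delta-\mu_0\neq0$, pick $\delta^*\in\Delta^J$ with $\mu_\cJ\delta^*-\mu_0=-cv/\|v\|$. Then $(c\delta+\|v\|\delta^*)/(c+\|v\|)$ lies in $D_0$ and is within $\sqrt2\|v\|/c$ of $\delta$.}

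\head{Lemma 3.1 (Rate of the Minimum-Norm Weights)} Suppose Conditions 1, 2, and E1 hold and $\rho_n/\min\{\lambda_\delta,\lambda_\eta\}\pto0$. Then $\eta_0$ is bounded,
\[
\|\mu_0-\mu_\cJ\hat\delta\|+\|\hat\eta F\mu_\cJ\|_\infty=O_p(\lambda),\quad\text{and}\quad
\|\hat\delta-\delta_0\|_1+\|\hat\eta-\eta_0\|_1=O_p(\sqrt{s\lambda}).
\]

\section{Asymptotic Normality and Inference}

I now return to the general setting.

\head{Assumption 4.1}
\begin{enumerate}
\item $\sup_\theta\|\hat g(\theta)-g(\theta)\|=o_p(1)$.
\item For each $\epsilon>0$ there is $\kappa>0$ such that, wpa1, $\|\partial_\beta\hat g(\theta)-\partial_\beta\hat g(\theta_0)\|\le\epsilon$ whenever $\|\theta-\theta_0\|_1<\kappa$.
\item $\sqrt n\,\eta_0\hat g(\theta_0)\dto N(0,V_M)$ with $V_M$ positive definite.
\item $\eta_0\partial_\beta g(\theta_0)\to M_\beta$, which has rank $p$. For some $C$, all $n$, and all $\beta_1,\beta_2\in B$, $\|\beta_1-\beta_2\|\le C\|\eta_0g(\beta_1,\delta_0)-\eta_0g(\beta_2,\delta_0)\|$.
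\item $W_n\pto W$ with $W$ positive definite, and $\eta_0$ is bounded.
\item $B$ contains a ball of fixed radius around $\beta_0$.
\end{enumerate}

\head{Assumption T (Bounds Used Tacitly in the Original Proofs)}
\begin{enumerate}
\item $\|\hat g(\theta_0)\|=O_p(r_J/\sqrt n)$.
\item $\hat\eta\,\partial_\beta\hat g(\theta_0)-\eta_0\,\partial_\beta g(\theta_0)=o_p(1)$.
\item $\sup_{\beta\in B}\|\hat\eta g(\beta,\hat\delta)-\eta_0g(\beta,\delta_0)\|/(1+\|\beta-\beta_0\|)=o_p(1)$.
\item Uniformly in $u$, $\|S(u,\theta_0)\|=O_p(r_J/\sqrt n)$ and $\|\partial_\delta S(u,\theta_0)\|_\cD=O_p(r_J)$. In case (b), each $S(u,\cdot)$ is affine and $\sup_{u\ge1/n}\|\hat\eta\,\partial_\delta S(u,\theta_0)\|_\cD=O_p(r_J\log n/\sqrt n)$.
\end{enumerate}

In \cite{Fry}, T.1 is the $\eta$-component of the bound on $\partial_\gamma\hat M_q$ in the proof of the adaptivity condition. T.2 is used in the last step of the proof of Proposition 4.1. T.3 is used, without the denominator, in the first step of that proof. The bounds in T.4 are used in the proof of Lemma A3.

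In every application in \cite{Fry}, $\partial_\beta\hat g$ is a fixed matrix $\Gamma$, and then T.2 and T.3 follow from the other assumptions. This is clear for T.2. The difference in T.3 equals $\hat\eta g(\beta_0,\hat\delta)+(\hat\eta-\eta_0)\Gamma(\beta-\beta_0)$, and its first term is $o_p(1)$ by Assumption 4.1.1 and equation \eqref{score} below, whose derivation uses neither T.2 nor T.3.

\head{Proposition 4.1 (Asymptotic Normality)} Suppose equation \eqref{orth} and Assumptions 2.1, 4.1, and T.1--T.3 hold. Let $P=(M_\beta'WM_\beta)^{-1}M_\beta'W$ and $V=PV_MP'$. Then
\[
\sqrt n(\tilde\beta-\beta_0)=-\sqrt n\,P\eta_0\hat g(\theta_0)+o_p(1)\dto N(0,V).
\]

To estimate $V$, take basis functions $\phi_0=1,\phi_1,\dots,\phi_K$ on $[0,1]$ and define the weighted averages and their centered versions
\[
L_k(\theta)=\Big(\frac1{n_q}\sum_{t=1}^{n_q}\phi_k\big(\tfrac t{n_q}\big)g_{q,t}(\theta)\Big)_{q\le Q},\quad
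\Lambda_k(\theta)=\Big(\frac1{n_q}\sum_{t=1}^{n_q}\phi_k\big(\tfrac t{n_q}\big)\big(g_{q,t}(\theta)-\hat g_q(\theta)\big)\Big)_{q\le Q}.
\]
Let $\hat M_\beta=\partial_\beta\hat M(\tilde\beta)$ and $\hat P=(\hat M_\beta'W_n\hat M_\beta)^{-1}\hat M_\beta'W_n$. The series variance estimator is\footnote{Where the displayed formulas in \cite{Fry} differ from the proof of Proposition 4.2 there, I follow the proof. Thus $\hat V$ is evaluated at $\tilde\beta$, and time is scaled by the length of its own block, both here and in Assumption 4.2.3.}
\[
\hat V=\frac1K\sum_{k=1}^K\hat z_k\hat z_k',\qquad \hat z_k=\sqrt n\,\hat P\hat\eta\,\Lambda_k(\tilde\beta,\hat\delta).
\]
The test statistics are $\mathbb W_n=n(\tilde\beta-\beta_0)'\hat V^{-1}(\tilde\beta-\beta_0)$ and, when $p=1$, $t_n=\sqrt n(\tilde\beta-\beta_0)/\hat V^{1/2}$.

\head{Assumption 4.2}
\begin{enumerate}
\item For each $\epsilon>0$ there is $\kappa>0$ such that, wpa1, $\|\partial_\beta S(u,\beta,\delta)-\partial_\beta S(u,\beta,\delta_0)\|\le\epsilon$ for all $u$ whenever $\|\theta-\theta_0\|_1<\kappa$.
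\item $K\ge p$ is fixed, and $\phi_0,\dots,\phi_K$ are continuously differentiable and orthonormal in $L^2[0,1]$.
\item $n_q^{-1}\sum_{t\le un_q}\big(\partial_\beta g_{q,t}(\beta,\delta_0)-\partial_\beta g_q(\theta_0)\big)=o_p(1)$ uniformly over $q$, $u$, and $\beta$ on the segment from $\beta_0$ to $\tilde\beta$.
\item The vectors $\sqrt n\,\eta_0L_k(\theta_0)$, $k=0,\dots,K$, converge jointly in distribution to independent $N(0,V_M)$ vectors.
\end{enumerate}

\head{Assumption 2.1*}
\begin{enumerate}
\item $\sup_{u\ge1/n}\|\eta_0\,\partial_\delta E[S(u,\theta_0)]\|_\cD=O(r_J/\sqrt n)$.
\item $\sup_u\|\partial_\delta S(u,\theta_0)-\partial_\delta E[S(u,\theta_0)]\|_\cD=O_p(r_J/\sqrt n)$.
\item $S(u,\beta_0,\cdot)$ has curvature $O_p(r_J)$ uniformly in $u$.
\end{enumerate}

\head{Proposition 4.2 (Fixed-Smoothing Limits)} Suppose the hypotheses of Proposition 4.1 and Assumptions 4.2 and T.4 hold. In case (a), suppose also that Assumption 2.1* holds. Then
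\[
\frac{K-p+1}{pK}\,\mathbb W_n\dto F_{p,K-p+1},\qquad\text{and}\qquad t_n\dto t_K\ \text{ when }p=1.
\]

This is slightly more general than the original, which takes $W_n=I_m$ and imposes Assumption 2.1*.1 with a separate endpoint for each of the $Q$ partial sums. Using a common fraction $u$ matters, since orthogonality is a cancellation between moments. In the example with $Z_t=f_t=\mu_i=1$ we have $\eta_0=(-1,1)$, and the bound fails if one block is summed to its end while the other stops after one period.

\subsection{Instrumental Variables Example Continued}

Let $e_t=\epsilon_{0t}-\epsilon_{\cJ,t}\delta_0$. The first condition below is the part of Condition 3 of \cite{Fry} that I use. The second is my other extra condition.

\head{Condition 3} Assumption 4.2.2 holds. In calendar time, $(Z_t,\epsilon_t)$ is strongly mixing with coefficients $\alpha(k)$. For some $\gamma>2$, $\sum_k\alpha(k)^{1-2/\gamma}<\infty$, and the $\gamma$-th absolute moments of $Z_te_t$ before treatment and of $e_t$ after treatment are uniformly bounded.

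\head{Condition E2 (Stability Within Blocks)}
\begin{enumerate}
\item $\sup_u\|X(u)-uF\mu\|_\infty=O_p(\rho_n)$ and $\sup_u|\sum_{t\le uT_1}(\beta_t-\beta_0)|=o(\sqrt n)$.
\item For some $\sigma^2>0$ and all $u,v$, $\ n\Cov(\eta_0S(u,\theta_0),\eta_0S(v,\theta_0))\to\sigma^2\min\{u,v\}$.
\end{enumerate}

Condition E2 allows the factor means to differ before and after treatment, but rules out slow drift within a block. The series estimator mistakes such drift for variance, as Example 5 in Appendix B shows.

\head{Corollary 4.1} Suppose Conditions 1--3, E1, and E2 hold, $T_1/T_0\to a\in(0,\infty)$, $\lambda_\delta,\lambda_\eta\asymp_p\rho_n\log n$, and $\sqrt{s\lambda}\,\log J\log n\pto0$. Then $\sqrt n(\tilde\beta-\beta_0)\dto N(0,\sigma^2)$ and $t_n\dto t_K$.

\section{Connection to the Original Proof}

Four parts of the argument in \cite{Fry} are no longer needed.

The first is the second-order expansion in $(\delta,\eta)$ jointly, followed by a further expansion of its cross derivative. Equation \eqref{identity} below replaces both.

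The second is the analysis of the GMM criterion, whose uniform convergence gives consistency and whose quadratic expansion gives the $\sqrt n$ rate. Here consistency is one inequality, and the rate and the limit come together from the first-order condition. No second derivative in $\beta$ appears.

The third is the analysis of the estimated partial-sum process. The original repeats the adaptivity proof uniformly over partial sums, derives a bridge-type approximation to the partial sums at $(\tilde\beta,\hat\delta)$, and then takes weighted averages. I take the weighted averages first. The same lemma then applies to each of them, and the effect of estimating $\beta$ vanishes because centered weights annihilate constants.

The fourth, in the example, is the Hausdorff convergence of the estimated identified set and the compactness argument that passes from sets to their minimizers. Inequality \eqref{convex} replaces these. I do not reprove the original rate result for general penalties, on which neither proposition depends.

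\section*{Appendix A}

\head{Proof of Lemma 2.1:} Put $v=\hat\delta-\delta_0$ and $\omega=h(\hat\delta)-h(\delta_0)-Gv$. Then
\begin{equation}\label{identity}
\hat\eta\,h(\hat\delta)-\eta_0\,h(\delta_0)=(\hat\eta-\eta_0)h(\delta_0)+\hat\eta Gv+\hat\eta\,\omega .
\end{equation}
The first term is $O_p(d_nr_J/\sqrt n)$. By H\"older's inequality, the second is $O(\|\hat\eta G\|_\cD\,d_n)$. In case (b), this is $O_p(d_nr_J\log n/\sqrt n)$, and $\omega=0$. In case (a), writing $\hat\eta G=\eta_0G+(\hat\eta-\eta_0)G$ shows that it is $O_p(d_nr_J/\sqrt n+r_Jd_n^2)$. Also in case (a), $\hat\eta\,\omega=O_p(r_Jd_n^2)$ by Taylor's theorem, since $\|v\|\le d_n=o_p(1)$ and $\hat\eta=O_p(1)$. Each of these bounds is $o_p(n^{-1/2})$ under the assumed rates for $d_n$.\done

\head{Proof of Lemma 3.1:} Let $x_0$ be the minimum-norm point of a closed convex set $\mathcal C$, so that $x_0'(y-x_0)\ge0$ for all $y\in\mathcal C$. If $\|x\|\le\|x_0\|$ and $y$ is the point of $\mathcal C$ nearest to $x$, then
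\begin{equation}\label{convex}
\|x-x_0\|^2\le2x_0'(x_0-x)\le2x_0'(y-x)\le2\|x_0\|\dist(x,\mathcal C).
\end{equation}

Distances to $D_0$ are controlled by Condition E1. For $H_0$, let the columns of $U$ be a basis of ${\rm span}\{\mu_1,\mu_2,\dots\}$ chosen from among these vectors. For large $n$, $H_0=\{\eta\in H:\eta FU=0\}$ and $AU$ has a bounded left inverse $(AU)^+$. Subtracting $\eta FU(AU)^+$ from the first $Q-1$ entries of any $\eta\in H$ gives a point of $H_0$. Hence $\dist(\eta,H_0)\le C\|\eta F\mu_\cJ\|_\infty$ for a constant $C$. Taking $\eta=(0,\dots,0,1)$ shows that $\eta_0$ exists and is bounded.

By Condition 2, the constrained quantities are $O_p(\rho_n)$ at $\delta_0$ and $\eta_0$. So wpa1 these points are feasible, and then $\|\hat\delta\|\le\|\delta_0\|\le1$ and $\|\hat\eta\|\le\|\eta_0\|$. Feasibility of $\hat\delta$ and $\hat\eta$, with Condition 2 and $\|\hat\delta\|_1=1$, gives $\|A(\mu_0-\mu_\cJ\hat\delta)\|+\|\hat\eta F\mu_\cJ\|_\infty=O_p(\lambda)$. This proves the first rate, because $A$ has a bounded left inverse. It follows that $\dist(\hat\delta,D_0)$ and $\dist(\hat\eta,H_0)$ are $O_p(\lambda)$, and \eqref{convex} gives $\|\hat\delta-\delta_0\|+\|\hat\eta-\eta_0\|=O_p(\sqrt\lambda)$. Finally, as in \cite{Fry}, the entries of $\hat\delta-\delta_0$ sum to zero and at most $s$ of them are negative, so $\|\hat\delta-\delta_0\|_1\le2\sqrt s\,\|\hat\delta-\delta_0\|$.\done

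\head{Proof of Proposition 4.1:} By \eqref{orth} and Assumptions 2.1, 4.1.5, and T.1, Lemma 2.1 applies to $h=\hat g(\beta_0,\cdot)$. With Assumption 4.1.3, it gives
\begin{equation}\label{score}
\hat M(\beta_0)=\eta_0\hat g(\theta_0)+o_p(n^{-1/2})=O_p(n^{-1/2}).
\end{equation}
Since $\tilde\beta$ is a minimizer and $W$ is positive definite, $\hat M(\tilde\beta)=o_p(1)$. Assumptions 4.1.4, 4.1.1, and T.3 now give
\[
C^{-1}\|\tilde\beta-\beta_0\|\le\|\eta_0g(\tilde\beta,\delta_0)\|\le\|\hat M(\tilde\beta)\|+o_p(1)\,(1+\|\tilde\beta-\beta_0\|),
\]
so $\tilde\beta-\beta_0=o_p(1)$. Also $\|\hat\delta-\delta_0\|_1=O(r_Jd_n)=o_p(1)$ for either pair of norms.

By Assumption 4.1.6, wpa1 the segment from $\beta_0$ to $\tilde\beta$ is interior to $B$. On this segment $\partial_\beta\hat M\pto M_\beta$ uniformly, by Assumptions 4.1.2, T.2, and 4.1.4. Let $\bar M$ be the average of $\partial_\beta\hat M$ over the segment, so that $\hat M(\tilde\beta)=\hat M(\beta_0)+\bar M(\tilde\beta-\beta_0)$. The first-order condition $\hat M_\beta'W_n\hat M(\tilde\beta)=0$ then reads, wpa1,
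\[
\tilde\beta-\beta_0=-(\hat M_\beta'W_n\bar M)^{-1}\hat M_\beta'W_n\,\hat M(\beta_0)=-(P+o_p(1))\,\hat M(\beta_0).
\]
Equation \eqref{score} and Assumption 4.1.3 complete the proof.\done

\head{Proof of Proposition 4.2:} Since $\phi_k(x)=\phi_k(1)-\int_x^1\phi_k'(u)\,du$, we have the exact formulas
\begin{equation}\label{parts}
L_k(\theta)=\phi_k(1)S(1,\theta)-\int_0^1\phi_k'(u)S(u,\theta)\,du,\qquad \Lambda_k(\theta)=L_k(\theta)-\Phi_kS(1,\theta),
\end{equation}
where $\Phi_k$ is diagonal with entries $n_q^{-1}\sum_t\phi_k(t/n_q)$. Fix $k\ge1$. These entries are Riemann sums for $\int_0^1\phi_k=0$, so $\Phi_k=O(1/n)$.

I apply Lemma 2.1 to $h=\Lambda_k(\beta_0,\cdot)$. By \eqref{parts} and the triangle inequality, $h$ inherits from the maps $S(u,\beta_0,\cdot)$ the bounds on the value and the Jacobian in T.4. In the same way it has curvature $O_p(r_J)$ in case (a) and is affine in case (b). It remains to bound $\eta_0G$ in case (a) and $\hat\eta G$ in case (b). The $\Phi_k$ term and the integral over $u<1/n$ contribute $O_p(r_J/n)$ by T.4. The rest satisfies the required bound by Assumptions 2.1*.1--2 in case (a) and by T.4 in case (b). Therefore
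\[
\hat\eta\,\Lambda_k(\beta_0,\hat\delta)=\eta_0\Lambda_k(\theta_0)+o_p(n^{-1/2})=\eta_0L_k(\theta_0)+o_p(n^{-1/2}).
\]

A centered average is unchanged when a constant is subtracted from every observation. So $\partial_\beta\Lambda_k(\beta,\hat\delta)$ can be computed by applying \eqref{parts} to the partial means of $\partial_\beta g_{q,t}(\beta,\hat\delta)-\partial_\beta g_q(\theta_0)$. By Assumptions 4.2.1 and 4.2.3, these are $o_p(1)$ uniformly in $u$ and on the segment from $\beta_0$ to $\tilde\beta$. Replacing $\beta_0$ with $\tilde\beta$ thus changes $\Lambda_k(\cdot,\hat\delta)$ by $o_p(1)\|\tilde\beta-\beta_0\|=o_p(n^{-1/2})$.

Put $\hat z_0=-\sqrt n(\tilde\beta-\beta_0)$. Using $\hat P\pto P$ for $k\ge1$ and Proposition 4.1 for $k=0$,
\[
\hat z_k=\sqrt n\,P\eta_0L_k(\theta_0)+o_p(1),\qquad k=0,\dots,K.
\]
By Assumption 4.2.4, these converge jointly to independent $N(0,V)$ vectors $z_0,\dots,z_K$. As $V$ is positive definite and $K\ge p$, the matrix $\sum_{k\ge1}z_kz_k'$ is almost surely invertible. Hence
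\[
\mathbb W_n\dto z_0'\Big(\frac1K\sum_{k=1}^Kz_kz_k'\Big)^{-1}z_0 .
\]
This is the $T^2$ statistic of \cite{Hotelling}, which is distributed as $\frac{pK}{K-p+1}F_{p,K-p+1}$. When $p=1$, $t_n\dto-z_0/(K^{-1}\sum_{k\ge1}z_k^2)^{1/2}$, which has the $t_K$ distribution.\done

\head{Proof of Corollary 4.1:} I check the hypotheses of both propositions in case (b) with $r_J=\log J$. The tuning conditions imply $\lambda\pto0$ and $\rho_n\to0$. With $\iota=(0,\dots,0,1)'$,
\begin{align*}
g(\theta)&=F(\mu_0-\mu_\cJ\delta)-\iota(\beta-\beta_0),\\
S(u,\theta)&=X_0(u)-X_\cJ(u)\delta+\iota\,T_1^{-1}\textstyle\sum_{t\le uT_1}(\beta_t-\beta).
\end{align*}
The first formula gives \eqref{orth}. The derivatives in $\beta$ are constant, $B=\mathbb R$, and $\hat\eta\iota=\eta_0\iota=1$, which gives Assumptions 4.1.2, 4.1.4 (with $M_\beta=-1$), 4.1.6, 4.2.1, 4.2.3, and T.2. Condition 2 gives Assumptions 2.1.2 and 4.1.1. Lemma 3.1 gives Assumptions 2.1.1, 4.1.5, and T.3. By Condition E2.1 and Lemma 3.1, uniformly in $u$ and in the norm $\|\cdot\|_\infty$,
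\[
S(u,\theta_0)=O_p(\rho_n),\qquad \partial_\delta S(u,\theta)=-uF\mu_\cJ+O_p(\rho_n),\qquad \hat\eta\,\partial_\delta S(u,\theta)=O_p(\rho_n\log n).
\]
Since $S(u,\cdot)$ is affine, Assumptions 2.1.3, 2.1.4(b), T.1, and T.4 follow.

Only Assumption 4.2.4 remains, as it contains Assumption 4.1.3. Fix a unit vector $c\in\mathbb R^{K+1}$, and put $\psi=\sum_kc_k\phi_k$ and $\Psi_n=\sqrt n\sum_kc_k\eta_0L_k(\theta_0)$. By the Cram\'er--Wold device, it suffices to show that $\Psi_n\dto N(0,\sigma^2)$. Equation \eqref{parts} and Condition E2.1 give $E[\Psi_n]\to0$. Moreover, $\Psi_n-E[\Psi_n]=\sum_tx_t$ is a sum over $T_0+T_1=O(n)$ calendar periods. Each $x_t$ is a nonrandom linear function of $Z_te_t$ or of $e_t$, has mean zero, and satisfies $\|x_t\|_{L^\gamma}=O(n^{-1/2})$ uniformly in $t$.

With $\alpha(0)=1$, the inequality of \cite{Davydov} is
\[
|\Cov(x_t,x_{t+k})|\le12\,\alpha(k)^{1-2/\gamma}\|x_t\|_{L^\gamma}\|x_{t+k}\|_{L^\gamma}.
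\]
It shows that all partial sums of the $x_t$, and likewise the variables $\sqrt n\,\eta_0S(u,\theta_0)$, have uniformly bounded variances. So by \eqref{parts}, Condition E2.2, and dominated convergence, for a standard Brownian motion $w$,
\[
\Var(\Psi_n)\to\sigma^2\Var\Big(\psi(1)w(1)-\int_0^1\psi'(u)w(u)\,du\Big)=\sigma^2\int_0^1\psi^2=\sigma^2 .
\]

Let $\chi_t(v)=\inf\{y\ge0:\Pr(|x_t|>y)\le v\}$ and $\nu(v)=\sum_{k\ge0}1\{v<2\alpha(k)\}$. I use the central limit theorem for triangular arrays of \citet[Corollary 1]{Rio}. It says that the row sums of a mean-zero strongly mixing array converge in distribution to $N(0,\sigma^2)$ if their variances tend to $\sigma^2>0$, the partial sums have bounded variances, and
\[
\sum_t\int_0^1\nu(v)\chi_t(v)^2\min\{\nu(v)\chi_t(v),1\}\,dv\to0 .
\]
By Minkowski's inequality and Condition 3, $\nu\in L^{\gamma/(\gamma-2)}(0,1)$. By H\"older's inequality, the range $v<\epsilon$ contributes at most a constant times $\|\nu1_{(0,\epsilon)}\|_{L^{\gamma/(\gamma-2)}}$, uniformly in $n$, and this tends to zero with $\epsilon$. On $v\ge\epsilon$, $\nu$ is bounded and $\chi_t=O(n^{-1/2})$ by Markov's inequality, so this range contributes $O(n^{-1/2})$. Hence $\Psi_n\dto N(0,\sigma^2)$.\done

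\section*{Appendix B}

Examples 1--4 show that no part of Assumption T can be omitted. They have one block, $p=m=J=1$, $Q=2$, the Euclidean pair of norms (so $r_J=1$), $W_n=1$, $\theta_0=0$, and $\eta_0=(1,0)$. The $\xi_t$ are independent $N(0,1)$ with sample mean $\bar\xi$. Unless stated otherwise, $B=D_n=[-1,1]$, $g_{1,t}=\xi_t-\beta$, $g_{2,t}=0$, $\hat\delta=0$, and $\hat\eta=\eta_0$. All four satisfy \eqref{orth} and Assumptions 2.1 and 4.1. Examples 1--3 each violate exactly one of T.1--T.3, and Example 4 violates only T.4. In Examples 4--6, $K=1$ and $\phi_1(x)=\sqrt2\cos(2\pi x)$, so $\sum_t\phi_1(t/n)=0$ and $\sum_t\phi_1(t/n)^2=n$ for $n\ge3$.

\head{Example 1 (T.1):} Let $g_{2,t}=n^{-1/8}\zeta$ for an independent $\zeta\sim N(0,1)$, and let $\hat\eta=(1,n^{-1/3})$. Then wpa1 $\sqrt n\,\tilde\beta=\sqrt n\,\bar\xi+n^{1/24}\zeta$, which is not tight.

\head{Example 2 (T.2):} Let $g_{1,t}=\xi_t-\beta-1_{\Omega_n}\arctan(n\beta)$, where the event $\Omega_n$ has probability $1/n$. Then $g_1=-\beta-\arctan(n\beta)/n$, so $M_\beta=-2$ and $V=1/4$. But $\tilde\beta=\bar\xi$ wpa1, so the limiting variance is $1$.

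\head{Example 3 (T.3):} Let $D_n=[0,1/n]$, $g_{1,t}=(\xi_t-\beta)(1-n\delta\beta)$, $g_{2,t}=\delta$, and $\hat\delta=1/n$. Assumptions 4.1.1 and 4.1.2 hold because $n\delta\le1$. Since $\hat M(\beta)=(\bar\xi-\beta)(1-\beta)$, the inconsistent estimator $\tilde\beta=1$ is an exact minimizer. It becomes the only minimizer if an independent copy of the first moment is added and $m=2$.

\head{Example 4 (T.4):} Let $g_{2,t}=\phi_1(t/n)\delta$, $\hat\delta=n^{-1/8}$, and $\hat\eta=(1,n^{-1/8})$. Then $\hat g_2=0$ identically, so case (b) applies. Assumption 4.2 holds, and so does Assumption 2.1* in its original form. But $|\hat z_1|=n^{1/4}+O_p(1)$, so $t_n\pto0$.
\medskip

The last two examples satisfy all the printed hypotheses of Corollary 4.1 of \cite{Fry}. They have $T_0=T_1=J=n$, $Z_t=f_t=1$, independent $N(0,1)$ shocks, $\lambda_\delta=\lambda_\eta=\rho_n\log n$, $\mu_0=\mu_1=0$, and $\mu_j>0$ for $j\ge2$. Thus $D_0$ is the single point $\delta_0=(1,0,\dots,0)'$.

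\head{Example 5 (The Printed Corollary Fails):} Let $\mu_j=1$ for $j\ge2$. With $\beta_t=0$, Conditions E1 and E2 hold, so $\hat z_0$ and $\hat z_1$ are $O_p(1)$ by the proofs above. Changing the effects to $\beta_t=\phi_1(t/n)$ leaves $\beta_0$, $\hat\delta$, $\hat\eta$, and $\tilde\beta$ as they were and adds one to the last entry of $\Lambda_1$. Then $|\hat z_1|=\sqrt n+O_p(1)$ and $t_n\pto0$.

\head{Example 6 (Condition 2 Does Not Imply Condition E1):} Let $\beta_t=0$ and $\mu_j=2^{-j}$ for $j\ge2$. The positive singular value of $A\mu_\cJ$ is at least $1/4$. Yet the vector $\delta=(0,\dots,0,1)'$ has $\dist(\delta,D_0)=\sqrt2$ and $|\mu_0-\mu_\cJ\delta|=2^{-J}$. Moreover, equal weights are feasible wpa1. They then equal $\hat\delta$, so $\hat\delta$ does not approach $\delta_0$.

\end{document}
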